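\documentclass{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\class}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Limits of Differentially-Private Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

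\begin{document}
\maketitle

\begin{abstract}
We construct a class of VC dimension two over the real line that cannot be learned properly with differential privacy (DP), even when the sample size may depend on the distribution. For every proper $(\eps,\delta)$-DP learner there is one realizable distribution on which, at every sample size $n$, the error equals $1$ except with probability $n\delta$. This holds for all $\eps$, and publishing a random training example attains the bound. We prove the same bound for improper learners on a multiclass problem that is learnable online with two mistakes. Both problems have a consistent private learner if and only if $n\delta(n)\to\infty$. Thus some obstacles to approximate privacy do not come from the distribution-free nature of the PAC model.

In particular, the theorem of Bousquet et al.\ (2022) on proper private semi-supervised learning of VC classes fails for singular distributions when $\delta\ll1/n$. We show that it does hold for all distributions if the learner may be improper, if the class is o-minimal, or if the learner need not be measurable.
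\end{abstract}

\section{Introduction}

A learning algorithm that is trained on personal data should not give that data away. The standard way to make this demand precise is the following.

\begin{definition}[\cite{DMNS06}]\label{def:dp}
A randomized algorithm $\alg$ is \emph{$(\eps,\delta)$-differentially private (DP)} if
$\Pr[\alg(S)\in F]\le e^\eps\Pr[\alg(S')\in F]+\delta$
whenever the datasets $S,S'$ differ in one entry and $F$ is a set of outputs for which both probabilities are defined.
\end{definition}

In the PAC model this requirement is severe: it already rules out learning thresholds on the line \cite{BNSV15,ALMM19}. The proofs, however, choose a new hard distribution for each sample size. Bousquet, Kaplan, Kontorovich, Mansour, Moran, Sadigurschi and Stemmer \cite{BKK22} suggested that such impossibility results should be blamed on this order of quantifiers rather than on privacy. In support, they fixed the distribution first and obtained a private Bayes consistent classifier and a private consistent density estimator. As their main application, they stated that every VC class over $\R^d$ has a proper private semi-supervised learner in which only the number of unlabeled examples depends on the distribution.

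How far does this principle go? Is every learnable problem privately learnable once the sample size may depend on the distribution? The usual lower bounds cannot answer this. Their hard distributions are finitely supported, and a private algorithm with enough data learns any discrete distribution in total variation. Mixing the hard distributions for all sample sizes does not help, because the mixture is still discrete. We show that the answer is nevertheless negative.

\subsection{Fixing the setting}

The instance space $X$ and the label space $Y$ are standard Borel spaces. A \emph{Borel class} is a family $\class=\{c_\theta:\theta\in\Theta\}$ of functions $X\to Y$, where $\Theta$ is standard Borel and $(\theta,x)\mapsto c_\theta(x)$ is Borel. For a distribution $P$ on $X\times Y$ let $\err_P(h)=\Pr_{(x,y)\sim P}[h(x)\ne y]$. We call $P$ \emph{realizable} if some $c\in\class$ has error zero.

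A learner maps a sample $S$ and a uniform random seed $\omega\in[0,1]$ to a hypothesis $h_{S,\omega}$. It is \emph{proper} if $h_{S,\omega}\in\class$ always. As in \cite{BHMHY21}, we require $(S,\omega,x)\mapsto h_{S,\omega}(x)$ to be universally measurable, and we shorten this to \emph{measurable}. There is no computational restriction.

\begin{definition}[Universal learning]
A sequence of learners $\alg=(\alg_n)$, one for each sample size, is a \emph{universal learner} for $\class$ if $\E_{S\sim P^n}[\err_P(\alg_n(S))]\to0$ for every realizable $P$. It is $(\eps(n),\delta(n))$-DP if each $\alg_n$ is.
\end{definition}

\begin{definition}[Consistent semi-supervised learning \cite{BKK22}]
An algorithm that receives $m$ labeled and $n$ unlabeled examples is an \emph{$(\alpha,\beta)$-CSSL with $m$ labels} for $\class$ if, for every realizable $P$ and all $n\ge n_0(P)$, its error is at most $\alpha$ with probability at least $1-\beta$. Privacy is required for both kinds of examples.
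\end{definition}

\subsection{Our results}

Our main result concerns binary classification on the line.

\begin{theorem}\label{thm:proper}
There are a Borel class $\class_1$ over $\R$ of VC dimension $2$ and a random realizable distribution $P$ with the following property. Let $n\ge1$, $\eps<\infty$ and $\delta\ge0$, and let $\alg$ be a proper $(\eps,\delta)$-DP learner on $n$ examples. Then, with probability one over $P$,
\begin{equation}\label{eq:main}
\Pr_{S\sim P^n,\ h\leftarrow\alg(S)}\big[\err_P(h)<1\big]\le n\delta .
\end{equation}
\end{theorem}

The law of $P$ does not depend on $n$. So, given any sequence of learners, almost every $P$ satisfies \eqref{eq:main} for \emph{all sample sizes at once}. Without privacy, one example from $P$ suffices for error zero. The proof is a reconstruction attack: whenever a proper learner has error below $1$, an observer who knows how $P$ was generated can read a training example off the hypothesis, exactly and with no false accusations.

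The theorem marks the limit of the semi-supervised result in \cite[Section 4.1]{BKK22}. That result is stated for all distributions, but its proof estimates a density of the marginal and so covers the absolutely continuous ones. A learner with $m$ labeled and $n$ unlabeled examples is a special case of a learner with $m+n$ labeled examples. Hence $\class_1$ has no proper private CSSL when $\delta\ll1/n$, which is the regime that \cite{BKK22} identify as meaningful.

\subsubsection{Improper learners}

With two labels, or countably many, an improper private learner can always be consistent (Remark~\ref{rem:countable}). With a continuum of labels this fails, even for a class that is very easy to learn without privacy.

\begin{theorem}\label{thm:multi}
There is a Borel class $\class_2$ of functions $[0,1]\to[0,1]$ such that:
\begin{enumerate}
\item $\class_2$ is learnable online with at most two mistakes, and it has a learner with expected error at most $2/(n+1)$ on every realizable distribution.
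\item There is a random realizable $P$ such that every $(\eps,\delta)$-DP learner on $n\ge1$ examples, proper or not, satisfies \eqref{eq:main} with probability one over $P$.
\end{enumerate}
\end{theorem}

Two mistakes is the least possible, since every total multiclass class of Littlestone dimension one is privately PAC learnable \cite[Theorem 2]{MSY26}. For both of our classes we can say exactly which privacy parameters permit consistency.

\begin{corollary}\label{cor:threshold}
In both theorems, a $(0,\delta)$-DP learner has error zero on $P$ with probability at least $\min\{1,n\delta\}$, so \eqref{eq:main} is tight. Moreover, for any $\eps:\N\to[0,\infty)$ and $\delta:\N\to[0,1]$ the following are equivalent:
\begin{enumerate}
\item $\class_1$ has a proper $(\eps(n),\delta(n))$-DP universal learner;
\item $\class_2$ has an $(\eps(n),\delta(n))$-DP universal learner;
\item $n\delta(n)\to\infty$.
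\end{enumerate}
\end{corollary}

The last condition says that $\delta$ is large enough to allow publishing a growing number of training examples in the clear.

\subsubsection{Semi-supervised learning}

Theorem~\ref{thm:proper} is about learners that are proper and measurable, and about a class that is far from geometric. Removing any one of these three features restores the conclusion of \cite{BKK22}, for all distributions and with their bound on the number of labels. Call a binary class over $\R^d$ \emph{o-minimal} if $\Theta=\R^p$ and $\{(\theta,x):c_\theta(x)=1\}$ is definable in an o-minimal expansion of the real field. This covers semi-algebraic families and fixed ReLU or sigmoid architectures.

\begin{theorem}\label{thm:positive}
Let $\class$ be a Borel class over $\R^d$ of VC dimension $v$, where $1\le v<\infty$. Let $\alpha,\beta\in(0,1/2]$ and $\eps\in(0,1]$, and let $\delta(n)\in(0,1)$ satisfy $\log(1/\delta(n))=o(n)$. Then $\class$ has an $(\alpha,\beta)$-CSSL with
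$m=O\big(\frac{v\log(1/\alpha)+\log(1/\beta)}{\eps\alpha}\big)$
labels of each of the following kinds:
\begin{enumerate}
\item[(a)] improper, measurable and $(\eps,0)$-DP;
\item[(b)] proper, measurable and $(\eps,\delta(n))$-DP, provided that $\class$ is o-minimal;
\item[(c)] proper and $(\eps,\delta(n))$-DP, but not necessarily measurable.
\end{enumerate}
\end{theorem}

The learner in (c) uses a well-ordering of $\Theta$. Its guarantee is in the inner sense: its probability of success over $\omega$ is bounded below by a measurable function of the sample whose mean is at least $1-\beta$. Part (c) shows that any proof of Theorem~\ref{thm:proper} has to use measurability.

We leave open (1) whether Theorem~\ref{thm:proper} can hold for a class of closed sets, and (2) a characterization of the Borel VC classes that have a proper private universal learner.

\subsection{Related work}

Private consistency has been established beyond \cite{BKK22}, for example for locally private classification in metric spaces \cite{GKW26}. For learning distributions in total variation, every learnable class is privately learnable \cite{AAB26}. On the negative side, the impossibility results for approximate privacy in \cite{BNSV15,ALMM19,MSY26} let the distribution depend on the sample size. Packing arguments \cite{BKN10} do apply to a fixed distribution, but only when $\delta=0$ (Remark~\ref{rem:pure}). We know of no earlier PAC learnable class for which approximate privacy precludes consistency.

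The closest result to Theorem~\ref{thm:multi} is due to Moran, Shlimovich and Yan \cite{MSY26}. They give a multiclass class of Littlestone dimension two that is not privately PAC learnable. It has countably many labels, so it does have a private universal learner. Our class is an infinite product of algebraic analogues of their random-graph construction, built from symmetric matrices as in Blom's key distribution scheme \cite{Blom84}. We follow them in extracting a short list from the hypothesis, and in completing a partial concept by a label that names it, a device that also appears in \cite{Pab24}.

The proof of Theorem~\ref{thm:proper} uses an infinite version of the Boneh--Shaw fingerprinting code \cite{BS98}, with a continuum of users. Bun, Ullman and Vadhan \cite{BUV14} introduced lower bounds for approximate privacy from such codes, and they too hide the informative columns among constant ones. What we add is a single code that traces coalitions of every size with no error, and whose codewords all lie in one concept of a VC class. Lemma~\ref{lem:null} is a null-set counterpart of the max-information bounds in \cite{RRST16}.

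In Theorem~\ref{thm:positive}, selecting from a small cover with the labeled data comes from semi-private learning \cite{BNS16,ABM19}. Fixing a parameter one coordinate at a time appears in \cite{BMNS19}, and choosing the least consistent concept in a well-ordering appears in \cite{Pes11}.

\section{Preliminaries}

Measurable functions are closed under composition and under integration against Borel kernels, and they satisfy Fubini's theorem. Analytic sets are measurable and admit measurable selections \cite[Chapter 7]{BS78}. We use these facts freely, and we complete all $\sigma$-fields on which we condition.

\subsection{Preliminaries from differential privacy}

Both lower bounds use privacy only through the next lemma. It says that a private output rarely confines its own input to a null set.

\begin{lemma}\label{lem:null}
Let $Z,O$ be standard Borel spaces, let $\mu$ be a distribution on $Z$, and let $\mathcal M:Z^n\to O$ be a measurable $(\eps,\delta)$-DP algorithm. Let $N\subseteq O\times Z^n$ be Borel, with $\mu^n\{S:(o,S)\in N\}=0$ for every $o\in O$. Then $\Pr_{S\sim\mu^n}[(\mathcal M(S),S)\in N]\le n\delta$.
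\end{lemma}

\begin{proof}
Let $f_i(o,z_1,\dots,z_i)$ be the probability, over $z_{i+1},\dots,z_n\sim\mu$, that $(o,z_1,\dots,z_n)\in N$. Then $f_0=0$ and $f_n$ is the indicator of $N$. So $N$ is covered by the sets $N_i=\{(o,S):f_{i-1}=0<f_i\}$ for $1\le i\le n$.

Fix $i$, and obtain $S'$ from $S=(z_1,\dots,z_n)$ by replacing $z_i$ with an independent copy. Applying Definition~\ref{def:dp} for each value of $(S,S')$ and averaging gives
\[
\Pr[(\mathcal M(S),S)\in N_i]\le e^\eps\Pr[(\mathcal M(S'),S)\in N_i]+\delta .
\]
The probability on the right is zero. Indeed, $z_i$ is independent of $(\mathcal M(S'),z_1,\dots,z_{i-1})$, and $f_{i-1}=\int f_i\,d\mu(z_i)$, so $f_{i-1}=0$ forces $f_i=0$ almost surely. A union bound finishes the proof.
\end{proof}

The upper bounds use two standard mechanisms.

\begin{theorem}[Exponential mechanism \cite{MT07}]\label{thm:em}
Let each element of a finite set $R$ have a score $q$ that changes by at most $\Delta$ between neighboring datasets. Sampling an element with probability proportional to $\exp(-\eps q/(2\Delta))$ is $(\eps,0)$-DP. With probability at least $1-\beta$, the sampled score exceeds the minimum by at most $\frac{2\Delta}{\eps}\ln\frac{|R|}{\beta}$.
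\end{theorem}

\begin{theorem}[Stability-based histogram \cite{BNS19}]\label{thm:hist}
Over any domain, the following is $(\eps,\delta)$-DP: add independent Laplace noise of scale $2/\eps$ to the count of each value that occurs in the dataset, and release the set of values whose noisy count is at least $1+\frac2\eps\ln\frac2\delta$.
\end{theorem}

\subsection{Preliminaries from learning theory}

This subsection is needed only for the upper bounds. For a distribution $\mu$ on $X$ let $d_\mu(h,h')=\mu\{h\ne h'\}$, and let $d_U$ be the same distance under the empirical distribution of a sample $U$. A labeled sample is \emph{$\alpha$-faithful} to $h$ if $\err_P(h)\le\alpha/2$ implies empirical error at most $2\alpha/3$, and $\err_P(h)>\alpha$ implies empirical error above $5\alpha/6$.

\begin{theorem}[\cite{Hau95,VC71,LLS01}]\label{thm:vc}
Let $\class$ be a Borel class of VC dimension $v\ge1$, and let $\alpha,\beta,\gamma\in(0,1/2]$.
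\begin{enumerate}
\item For every $\mu$ there are at most $e(v+1)(2e/\gamma)^v$ concepts such that each $c\in\class$ is within $d_\mu$-distance $\gamma$ of one of them.
\item For $U\sim\mu^r$ and a fixed measurable $h$, the probability that $|d_U(c,h)-d_\mu(c,h)|>\gamma$ for some $c\in\class$ is exponentially small in $r$, with constants depending only on $v$ and $\gamma$. The same holds when $h$ also ranges over $\class$.
\item With probability at least $1-\beta$, a sample of size $O((v\log\frac1\alpha+\log\frac1\beta)/\alpha)$ is $\alpha$-faithful to all of $\class$. For $K$ fixed hypotheses, size $O(\log(K/\beta)/\alpha)$ suffices.
\end{enumerate}
\end{theorem}

\section{Binary Classification}\label{sec:proper}

We now prove Theorem~\ref{thm:proper}. Identify $D=\{0,1\}^{\N}$ with the middle-thirds Cantor set in $[0,1]$, and split the coordinates into blocks $B_k=\{2^k,\dots,2^{k+1}-1\}$ for $k\ge0$. Write $x\approx x'$ if $x$ and $x'$ differ on a set of density zero, that is, if
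\[
2^{-k}\,\big|\{j\in B_k:x_j\ne x'_j\}\big|\xrightarrow[k\to\infty]{}0 .
\]
This is a Borel equivalence relation. For $\theta\in D$ let $c_\theta$ be the indicator of
\[
\{x\in D:x\approx\theta\}\ \cup\ [2,2+\theta],
\]
and let $\class_1=\{c_\theta:\theta\in D\}$.

Two points of $D$ are never shattered: equivalent points always get the same label, and inequivalent points are never both positive. Two points of $[2,3]$ are not shattered either, and all remaining points are always negative. So the VC dimension is at most $2$. It equals $2$, because each equivalence class is dense in $D$ and hence $\{0,5/2\}$ is shattered.

The interval makes the parameter readable from the concept, since $\theta$ is the supremum of the rationals $q\in[0,1]$ with $c_\theta(2+q)=1$. A proper learner therefore outputs $c_{\hat\theta}$ for a measurable function $\hat\theta=\hat\theta(S,\omega)$.

\paragraph{The hard distribution.}
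Let $q_k=1/(k+2)$. Draw independent thresholds $t=(t_j)_{j\ge1}$, where for $j\in B_k$
\[
t_j=\begin{cases}
0&\text{with probability }(1-q_k)/2,\\
1&\text{with probability }(1-q_k)/2,\\
\text{uniform in }(0,1)&\text{with probability }q_k.
\end{cases}
\]
Define $\theta(t)\in D$ and, for each $u\in(0,1)$, a codeword $x_t(u)\in D$ by
\[
\theta(t)_j=\ind{t_j=0},\qquad x_t(u)_j=\ind{t_j\le u}.
\]
Let $P_t$ be the law of $(x_t(u),1)$ for uniform $u$.

Call $t$ \emph{typical} if the fraction of $j\in B_k$ with $t_j=0$ and the fraction with $t_j=1$ both tend to $1/2$. By Hoeffding's inequality and the Borel--Cantelli lemma, almost every $t$ is typical, and we discard the others. For typical $t$ every codeword is equivalent to $\theta(t)$. Hence $P_t$ is realizable, and
\begin{equation}\label{eq:zeroone}
\err_{P_t}(c_{\hat\theta})=\ind{\hat\theta\not\approx\theta(t)} .
\end{equation}

\paragraph{The attack.}
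Suppose that the sample consists of the codewords of $u_1,\dots,u_n$. The learner cannot distinguish two coordinates of a block whose thresholds lie between the same consecutive $u_i$'s. So the frequency of ones in $\hat\theta$, as a function of the threshold, can change only at the $u_i$'s. If the learner is accurate, this frequency has to fall from $1$ to $0$ somewhere.

To make this precise, call a nonempty open subinterval of $(0,1)$ with rational endpoints a \emph{rational interval}. For such an interval $I$ put
\[
F_k(I)=\frac1{2^kq_k|I|}\sum_{j\in B_k}\hat\theta_j\,\ind{t_j\in I}.
\]
Say that $w\in(0,1)$ is \emph{flat} if it lies in a rational interval $V$ such that $F_k(I)-F_k(I')\to0$ for all rational intervals $I,I'\subseteq V$. Let $J(\hat\theta,t)$ be the set of points that are not flat. The relation $w\in J(\hat\theta,t)$ is Borel in $(w,\hat\theta,t)$, as it involves only countable quantifiers.

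\begin{lemma}\label{lem:trace}
Let $n\ge1$, let $u_1,\dots,u_n$ be uniform in $(0,1)$, and let these variables, $t$ and $\omega$ be independent. Let $S=((x_t(u_i),1))_{i\le n}$, and let $\hat\theta=\hat\theta(S,\omega)\in D$ be any measurable function. Then almost surely:
\begin{enumerate}
\item $J(\hat\theta,t)\subseteq\{u_1,\dots,u_n\}$;
\item if $\hat\theta\approx\theta(t)$, then $J(\hat\theta,t)\ne\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\omega$ and distinct values $u_1,\dots,u_n$, so that only $t$ is random. Let $v_1<\dots<v_n$ be these values in order, and let $v_{n+1}=1$. Partition $[0,1]$ into the cells $G_0=[0,v_1]$ and $G_i=(v_i,v_{i+1}]$ for $1\le i\le n$. Let $g_j$ be the index of the cell that contains $t_j$, and let $g=(g_j)_j$. Since $x_t(v_i)_j=\ind{g_j<i}$, the sample is a function of $g$, and so is $\hat\theta$. Given $g$, the $t_j$ are independent, and each has its original law conditioned on its cell.

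Let $\pi_{k,i}=\Pr[t_j\in G_i]>0$ for $j\in B_k$. For a rational interval $I\subseteq G_i$ and $j\in B_k$ we have $\Pr[t_j\in I\mid g]=\ind{g_j=i}\,q_k|I|/\pi_{k,i}$. Therefore
\[
\E[F_k(I)\mid g]=\frac1{2^k\pi_{k,i}}\sum_{j\in B_k}\hat\theta_j\,\ind{g_j=i}=:a_{k,i},
\]
which depends on the cell but not on $I$. By conditional independence,
\[
\E\big[(F_k(I)-a_{k,i})^2\big]\le\frac{\sum_{j\in B_k}\Pr[t_j\in I]}{(2^kq_k|I|)^2}=\frac{k+2}{2^k|I|}.
\]
This is summable in $k$, and there are countably many rational intervals. So almost surely
\begin{equation}\label{eq:flat}
F_k(I)-a_{k,i}\to0\qquad\text{for every $i$ and every rational interval }I\subseteq G_i .
\end{equation}
By \eqref{eq:flat}, every interior point of a cell is flat. This proves the first claim.

Now suppose that $t$ is typical, that \eqref{eq:flat} holds, and that $\hat\theta\approx\theta(t)$. Both $\pi_{k,0}$ and $\pi_{k,n}$ tend to $1/2$. Hence replacing $\hat\theta$ by $\theta(t)$ changes $a_{k,0}$ and $a_{k,n}$ by $o(1)$. The sequence $\theta(t)$ has $(\frac12+o(1))2^k$ ones in $B_k$, all at coordinates with $g_j=0$. It follows that $a_{k,0}\to1$ and $a_{k,n}\to0$. So for some $i\in\{1,\dots,n\}$ the difference $a_{k,i-1}-a_{k,i}$ does not tend to $0$. Every rational interval around $v_i$ contains a rational interval inside $G_{i-1}$ and another inside $G_i$. By \eqref{eq:flat}, $v_i$ is not flat.
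\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
Take $P=P_t$. By Fubini's theorem, almost every $t$ is typical and satisfies the conclusions of Lemma~\ref{lem:trace} for almost all $(u_1,\dots,u_n,\omega)$. Fix such a $t$. The algorithm $(u_1,\dots,u_n)\mapsto\hat\theta$ is $(\eps,\delta)$-DP, because each $u_i$ affects one example. Consider the Borel set
\[
N=\big\{(\theta,u_1,\dots,u_n):\ J(\theta,t)\text{ is Lebesgue-null and contains some }u_i\big\}.
\]
For each fixed $\theta$ its section is null. By \eqref{eq:zeroone} and Lemma~\ref{lem:trace}, the event $\err_{P_t}(c_{\hat\theta})<1$ almost surely implies $(\hat\theta,u_1,\dots,u_n)\in N$. By Lemma~\ref{lem:null}, its probability is at most $n\delta$.
\end{proof}

\begin{remark}
The proof gives two variants. First, the learner may output countably many concepts. Applying Lemma~\ref{lem:null} to the union of the corresponding sets $N$ shows that, except with probability $n\delta$, all of them have error $1$. So majority votes of concepts do not help. Second, if a proper learner must output a parameter, then the intervals can be dropped. The concepts are then pairwise disjoint sets, and the class has VC and Littlestone dimension $1$.
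\end{remark}

\section{Multiclass Classification}\label{sec:multi}

We turn to Theorem~\ref{thm:multi}. For $k\ge1$ let $Z_k=\F^k\times\F^k$, equipped with the nondegenerate bilinear form
\[
[(a,b),(a',b')]=\ip{a}{b'}+\ip{a'}{b}.
\]
A parameter is a sequence $\theta=(\theta_k)_{k\ge1}$, where $\theta_k=(M_k,w_k)$ consists of a symmetric $k\times k$ matrix over $\F$ and a vector in $\F^k$. Let $\Theta$ be the space of parameters, and set
\[
X=\{*\}\sqcup\prod_kZ_k,\qquad Y=\F^{\N}\sqcup\Theta .
\]
Both are uncountable standard Borel spaces, so both may be identified with $[0,1]$. Let $L_\theta$ be the set of instances $x=((a_k,b_k))_k$ with $b_k=M_ka_k+w_k$ for all $k$. The class $\class_2$ consists of the functions
\[
c_\theta(x)=\begin{cases}
(\ip{w_k}{a_k})_k&\text{if }x\in L_\theta,\\
(0,0,\dots)&\text{if }x=*,\\
\theta&\text{otherwise.}
\end{cases}
\]
The point $*$ is needed only for Corollary~\ref{cor:threshold}.

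\begin{proof}[Proof of Theorem~\ref{thm:multi}, part 1]
Let $x,x'\in L_\theta$ have labels $y,y'$. Since $M_k$ is symmetric,
\begin{equation}\label{eq:transfer}
[x_k,x'_k]=\ip{a_k}{M_ka'_k+w_k}+\ip{a'_k}{M_ka_k+w_k}=y_k+y'_k .
\end{equation}
So one labeled example in $L_\theta$ determines the labels of all points of $L_\theta$. Consider the following learner. If it has seen a label $\theta\in\Theta$, it uses $c_\theta$. Otherwise it predicts zero at $*$, and elsewhere it predicts by \eqref{eq:transfer} from its first example other than $*$ (or zero if there is none).

The learner errs in $L_\theta$ only if it has seen no point of $L_\theta$, and the same is true of the region $X\setminus(L_\theta\cup\{*\})$. Hence it makes at most two mistakes online. On $n$ independent examples, a region of mass $\rho$ contributes at most $\rho(1-\rho)^n\le1/(n+1)$ to the expected error.
\end{proof}

\paragraph{The hard distribution.}
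Draw all the $M_k$ and $w_k$ independently and uniformly. Let $P_\theta$ be the law of $(x,c_\theta(x))$, where $x\in L_\theta$ has independent uniform $a_k$. We call $(x_k,y_k)$ the $k$-th \emph{level} of an example. The levels are independent under $P_\theta$.

We first study one level, and omit its index. For $g:Z_k\to[-1,1]$ define $\hat g(\zeta)=\E_{z\in Z_k}[g(z)(-1)^{[z,\zeta]}]$. The next lemma says that a function that predicts the next label must have a large Fourier coefficient at a sum of training points.

\begin{lemma}\label{lem:level}
Let $z^i=(a^i,b^i)\in Z_k$ and $y^i\in\F$ for $1\le i\le n$, with $a^1,\dots,a^n$ linearly independent. Suppose that the system
\[
M=M^{\mathsf T},\qquad Ma^i+w=b^i,\qquad \ip{w}{a^i}=y^i\qquad(1\le i\le n)
\]
has a solution. Let $(M,w)$ be a uniform solution, and let $a\in\F^k$ be uniform and independent of it. Then, writing $z^I=\sum_{i\in I}z^i$, every $g:Z_k\to[-1,1]$ satisfies
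\[
\Big|\E\big[g(a,Ma+w)(-1)^{\ip wa}\big]\Big|\le\sum_{I\subseteq[n],\ |I|\text{ odd}}|\hat g(z^I)|+2^{n+1-k}.
\]
\end{lemma}

\begin{proof}
For each $a$ let
\[
T_a=\big\{(b,y)\in\F^k\times\F:\ y+y^i+[(a,b),z^i]=0\text{ for all }i\big\}.
\]
As the $a^i$ are independent, $T_a$ is an affine space of size $2^{k+1-n}$. By the computation in \eqref{eq:transfer}, it contains $(Ma+w,\ip wa)$.

We claim that this pair is uniform on $T_a$ when $a$ is outside the span of the $a^i$. It is a linear image of a uniform point of an affine space, so it suffices to show that the image is all of $T_a$. Let $(b',y')$ be a direction of $T_a$, which means that $\ip{a^i}{b'}=y'$ for all $i$. Choose $w'$ with $\ip{w'}{a^i}=0$ for all $i$ and $\ip{w'}{a}=y'$. We need a symmetric $M'$ with $M'a^i=w'$ for all $i$ and $M'a=b'+w'$. On linearly independent vectors $e_s$, prescribed values $M'e_s=f_s$ extend to a symmetric matrix whenever $\ip{e_r}{f_s}=\ip{e_s}{f_r}$ for all $r,s$. To see this, complete the $e_s$ to a basis and fill in the matrix of the bilinear form symmetrically. Here the conditions read $\ip{a^i}{w'}=\ip{a^j}{w'}$ and $\ip{a}{w'}=\ip{a^i}{b'+w'}$, and both hold. Adding $(M',w')$ to a solution gives another solution and shifts the image by $(b',y')$. This proves the claim.

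The indicator of $T_a$ equals $2^{-n}\sum_{I\subseteq[n]}(-1)^{|I|y+y^I+[(a,b),z^I]}$, where $y^I=\sum_{i\in I}y^i$. After multiplying by $(-1)^y$, summation over $y$ removes the sets of even size. So for every $a$,
\[
\E_{(b,y)\in T_a}\big[g(a,b)(-1)^y\big]=\sum_{|I|\text{ odd}}(-1)^{y^I}\E_{b\in\F^k}\big[g(a,b)(-1)^{[(a,b),z^I]}\big].
\]
The average of the right side over $a$ is $\sum_{|I|\text{ odd}}(-1)^{y^I}\hat g(z^I)$. By the claim, the left side equals $\E_{M,w}[g(a,Ma+w)(-1)^{\ip wa}]$ unless $a$ lies in the span of the $a^i$. That event has probability $2^{n-k}$, and on it the two quantities differ by at most $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}, part 2]
Draw $\theta$, then $S\sim P_\theta^n$, and let $h=h_{S,\omega}$. We may assume that $h$ takes values in $\F^\N$: replacing its other values by zero preserves privacy and does not increase the error on $P_\theta$.

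\emph{Step 1: one function per level.}
Let $p=1-\err_{P_\theta}(h)$, and let $p_k$ be the $P_\theta$-probability that the first $k$ bits of $h(x)$ are correct. Then $p_k\downarrow p$. For $z\in Z_k$ let $x^{k\leftarrow z}$ be $x$ with $x_k$ replaced by $z$, and define
\[
g_k(z)=\E_{(x,y)\sim P_\theta}\Big[\ind{h(x^{k\leftarrow z})_l=y_l\text{ for all }l<k}\cdot(-1)^{h(x^{k\leftarrow z})_k}\Big].
\]
This function is determined by $h$ and $(\theta_l)_{l\ne k}$. Since the levels are independent,
\begin{equation}\label{eq:rk}
r_k:=\E_{a\in\F^k}\big[g_k(a,M_ka+w_k)(-1)^{\ip{w_k}{a}}\big]=p_k-(p_{k-1}-p_k)\xrightarrow[k\to\infty]{}p .
\end{equation}

Let $\G_k$ be the $\sigma$-field generated by $S$, $\omega$ and $(\theta_l)_{l\ne k}$. Let $\mathcal F_k\subseteq\G_k$ be generated by $S$, $\omega$ and $(\theta_l)_{l<k}$. Conditional expectation is an orthogonal projection, so
\begin{equation}\label{eq:l2}
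\big\|\E[r_k\mid\G_k]-p\big\|_2\le\|r_k-p\|_2+\big\|\E[p\mid\mathcal F_k]-p\big\|_2\xrightarrow[k\to\infty]{}0 .
\end{equation}
The first term vanishes by \eqref{eq:rk} and bounded convergence. The second vanishes by martingale convergence, as $p$ is a function of $(S,\omega,\theta)$.

\emph{Step 2: accuracy forces heavy coefficients.}
Call $\zeta\in Z_k$ \emph{heavy} if $|\hat g_k(\zeta)|\ge1/k$. Let $z^i_k=(a^i_k,b^i_k)$ be the $k$-th coordinate of the $i$-th training instance. Let $E$ be the event that, for infinitely many $k$, the sum $z_k^I$ is heavy for some $I\subseteq[n]$ of odd size.

The function $g_k$ is $\G_k$-measurable. Given $\G_k$, the pair $(M_k,w_k)$ is uniform among the pairs that are consistent with level $k$ of the sample. The vectors $a^1_k,\dots,a^n_k$ are linearly dependent with probability at most $2^{n-k}$, so almost surely they are independent for all large $k$. Thus, almost surely outside $E$, Lemma~\ref{lem:level} gives
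\[
\big|\E[r_k\mid\G_k]\big|\le\frac{2^n}{k}+2^{n+1-k}\qquad\text{for all large }k .
\]
Together with \eqref{eq:l2}, this shows that $p=0$ almost surely outside $E$. By Fubini's theorem, $\Pr[p>0\mid\theta]\le\Pr[E\mid\theta]$ for almost every $\theta$.

\emph{Step 3: privacy forbids heavy coefficients.}
Fix $\theta$. The sequence $(g_k)_k$ is then a function of $h$, so $S\mapsto(g_k)_k$ is $(\eps,\delta)$-DP. The event $E$ is a Borel condition on the pair $((g_k)_k,S)$. Now fix any sequence of functions $g_k:Z_k\to[-1,1]$ and draw $S\sim P_\theta^n$. By Parseval's identity, at most $k^2$ points of $Z_k$ are heavy. For nonempty $I$, the first component of $z^I_k$ is uniform in $\F^k$. So level $k$ has a heavy odd sum with probability at most $2^nk^22^{-k}$. By the Borel--Cantelli lemma, $E$ has probability zero for this fixed sequence. Lemma~\ref{lem:null} now gives $\Pr[E\mid\theta]\le n\delta$.
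\end{proof}

\begin{remark}\label{rem:countable}
Uncountably many labels are necessary, by a standard argument. Suppose that $Y$ is countable, and fix a countable algebra that generates the Borel sets of $X$. List the functions that are constant on the cells of a finite partition from this algebra. Under any distribution they approximate every measurable function. By Hoeffding's inequality and Theorem~\ref{thm:em}, the exponential mechanism on the first $n$ of them, scored by empirical error, is Bayes consistent and $(\eps,0)$-DP.
\end{remark}

\subsection{The Exact Threshold for \texorpdfstring{$\delta$}{delta}}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
On either hard distribution, one example $(x,y)$ yields a hypothesis with error zero: $c_x$ for $\class_1$, and the rule \eqref{eq:transfer} for $\class_2$. With probability $\min\{1,n\delta\}$, pick a uniformly random example and output this hypothesis if it is defined. In all other cases output a fixed concept. Each example is read with probability at most $\delta$, so this learner is $(0,\delta)$-DP. This proves tightness.

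Suppose that $n\delta(n)\to\infty$. Run a non-private learner on a uniformly random set of $\lfloor n\delta(n)\rfloor$ examples. For $\class_1$ use a measurable empirical risk minimizer, and for $\class_2$ use the learner above. The result is a $(0,\delta(n))$-DP universal learner.

Conversely, suppose that $n\delta(n)\le L$ for infinitely many $n$, where $L\ge1$. Let $(\alg_n)$ be $(\eps(n),\delta(n))$-DP, and proper in the case of $\class_1$. Let $z_0$ be an example that is consistent with every concept: $(3/2,0)$ for $\class_1$, and $*$ with the zero label for $\class_2$. For $I\subseteq[n]$, fixing the inputs of $\alg_n$ outside $I$ to $z_0$ gives a private learner on $|I|$ examples. If $I=\emptyset$, regard it as a $(0,0)$-DP learner that ignores one example. These learners are countable in number. So there is a single realizable $P$ on which each of them has error below $1$ with probability at most $|I|\delta(n)$.

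Let $Q$ draw from $P$ with probability $\rho=1/(2L)$ and return $z_0$ otherwise. Then $Q$ is realizable and $\err_Q\ge\rho\,\err_P$. Conditioning on the set $I$ of positions that were drawn from $P$ gives
\[
\Pr_{S\sim Q^n}\big[\err_Q(\alg_n(S))<\rho\big]\le\E|I|\cdot\delta(n)=\rho\, n\delta(n),
\]
which is at most $1/2$ for infinitely many $n$. So $(\alg_n)$ is not a universal learner.
\end{proof}

\section{Semi-Supervised Learning}\label{sec:ssl}

All three parts of Theorem~\ref{thm:positive} use Algorithm~\ref{alg:cover}, which never estimates the marginal distribution. They differ only in the \emph{generator} in Step~\ref{step:gen}. A generator reads $\lfloor n/2\rfloor$ unlabeled points and returns a nonempty set of at most $n^2+1$ hypotheses. We call it \emph{dense} if, for every marginal $\mu$, every $c\in\class$ and every $\gamma>0$, its output contains an $h$ with $d_\mu(h,c)\le\gamma$ with probability tending to $1$.

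\begin{algorithm}
\caption{Private cover learner}\label{alg:cover}
\begin{algorithmic}[1]
\State Input: $m$ labeled examples $S$, and $n$ unlabeled examples split into halves $U_1,U_2$.
\State Set $\gamma=\alpha/10$ and $K=\lceil e(v+1)(2e/\gamma)^v\rceil$.
\State Run the generator on $U_1$ to obtain a set $H$.\label{step:gen}
\State Choose $F\in H^K$ by the exponential mechanism with score $\max_{c\in\class}\min_{h\in F}d_{U_2}(c,h)$.\label{step:cover}
\State Return $h\in F$, chosen by the exponential mechanism with score equal to the empirical error on $S$.\label{step:select}
\end{algorithmic}
\end{algorithm}

We build the proper generators from a sequence of maps $f_j:X^{r_j}\to\Theta$, $j\ge1$. Call $\theta$ \emph{recurrent} for $\mu$ if, for some $j$, we have $f_j=\theta$ on a measurable set of positive $\mu^{r_j}$-measure. Call the sequence \emph{rich} if, for every $\mu$, the concepts with recurrent parameters are $d_\mu$-dense in $\class$.

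\begin{lemma}\label{lem:gen}
Suppose that $\log(1/\delta(n))=o(n)$. A rich sequence yields a dense $(\eps,\delta(n))$-DP generator whose output lies in $\class$. The generator is measurable if the maps $f_j$ are.
\end{lemma}

\begin{proof}
Let $\ell_n=\ln(2n/\delta(n))$ and $J_n=\lceil\sqrt{n/\ell_n}\,\rceil$. Then $J_n\to\infty$ and $J_n\ell_n=o(n)$, and $J_n\le n$ for $n\ge2$. For each $j\le J_n$, cut $U_1$ into disjoint batches of size $r_j$ and apply $f_j$ to each batch. Run the histogram of Theorem~\ref{thm:hist} on the resulting values, with parameters $(\eps/J_n,\delta(n)/J_n)$. Output the concepts of all released parameters, together with one fixed concept. Privacy follows by composition.

Fix a recurrent $\theta$ and a witnessing $j$. With probability tending to $1$, $\Omega(n)$ batches fall in the witnessing set. The release threshold and the noise scale are $O(J_n\ell_n/\eps)=o(n)$. So $\theta$ is released with probability tending to $1$.
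\end{proof}

\begin{lemma}\label{lem:omin}
An o-minimal VC class has a rich sequence of Borel maps.
\end{lemma}

\begin{proof}
Work in the ordered real field with one extra predicate for $\{(\theta,x):c_\theta(x)=1\}$. This structure is o-minimal: every definable subset of $\R$ is a finite union of points and intervals. Its definable maps are Borel, by cell decomposition \cite[Chapter 3]{vdD98}. Let $(f_j)$ list the countably many maps $X^r\to\R^p$, $r\ge1$, that are definable without parameters.

Fix $\mu$. Call a real number recurrent if some parameter-free definable map $X^r\to\R$ takes that value with positive probability. Rationals are recurrent. A vector of recurrent reals is a recurrent parameter, since its coordinates can be computed from independent batches. It therefore suffices to prove the following claim and apply it for $i=1,\dots,p$ in turn.

\emph{If $\theta_1,\dots,\theta_{i-1}$ are recurrent and $\gamma>0$, then there is a $\theta'$ with the same first $i-1$ coordinates as $\theta$, with $\theta'_i$ recurrent, and with $d_\mu(c_\theta,c_{\theta'})\le\gamma$.}

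By Theorem~\ref{thm:vc}(2), there are $r$, a pattern $\eta\in\{0,1\}^r$ and a set $W\subseteq X^r$ of positive measure with the following property. For each $U\in W$, the concept $c_\theta$ has pattern $\eta$ on $U$, and every concept with this pattern is within $\gamma$ of $c_\theta$. For $U\in W$ let
\[
A(U)=\big\{\theta'_i:\ \theta'\in\R^p,\ \theta'_l=\theta_l\text{ for }l<i,\ c_{\theta'}\text{ has pattern $\eta$ on }U\big\}.
\]
This set is definable and contains $\theta_i$. If some $A(U)$ is infinite, then it contains an interval and hence a rational, which gives the required $\theta'$.

Otherwise there is an $s$ such that $\theta_i$ is the $s$-th smallest element of $A(U)$ for a set of $U$ of positive measure. The $s$-th smallest element of $A(U)$, taken to be $0$ when it does not exist, is a parameter-free definable function of $(\theta_1,\dots,\theta_{i-1},U)$. Compose it with maps that return $\theta_1,\dots,\theta_{i-1}$ from independent batches with positive probability. This shows that $\theta_i$ is recurrent, and we take $\theta'=\theta$.
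\end{proof}

\begin{lemma}\label{lem:choice}
Every Borel VC class has a rich sequence of maps, which need not be measurable.
\end{lemma}

\begin{proof}
Well-order $\Theta$. For $r\ge1$ and $\eta\in\{0,1\}^r$, let $f_{r,\eta}(U)$ be the least $\theta$ whose concept has pattern $\eta$ on $U$, or a fixed parameter if there is none.

Fix $\mu$, $c\in\class$ and $\gamma>0$. For $s>0$ let $\theta(s)$ be the least $\theta$ with $d_\mu(c_\theta,c)\le s$. This is non-increasing in $s$, so it is eventually constant along any increasing sequence in $(0,\gamma)$. Hence there are $s<s'<\gamma$ with $\theta(s)=\theta(s')=:\theta^*$. Every $\theta$ that precedes $\theta^*$ has $d_\mu(c_\theta,c)>s'$, and therefore $d_\mu(c_\theta,c_{\theta^*})>s'-s$. By Theorem~\ref{thm:vc}(2), for large $r$ there is a measurable set of samples $U$, of positive measure, on which all such $c_\theta$ have a different pattern from $c_{\theta^*}$. On a subset of positive measure the pattern of $c_{\theta^*}$ is a fixed $\eta$, and there $f_{r,\eta}=\theta^*$. So $\theta^*$ is recurrent, and $d_\mu(c_{\theta^*},c)<\gamma$.
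\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
For (a), enumerate a countable algebra that generates the Borel sets of $\R^d$. The generator ignores its input and returns the indicators of the first $n$ sets. It is dense because the algebra approximates every Borel set in every measure. For (b) and (c), combine Lemma~\ref{lem:gen} with Lemma~\ref{lem:omin} or Lemma~\ref{lem:choice}, respectively.

\emph{Privacy and measurability.}
Steps~\ref{step:gen}--\ref{step:select} read disjoint parts of the data, and each is private for every fixed outcome of the earlier steps. On a fixed input each step has finitely many possible outcomes, so this proves privacy in (c) as well. The score in Step~\ref{step:cover} depends on $\class$ only through the patterns that it realizes on $U_2$. Each pattern is realized on an analytic set of samples, so the learners in (a) and (b) are measurable.

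\emph{Accuracy.}
Let $P$ be realizable with marginal $\mu$. By Theorem~\ref{thm:vc}(1), fix concepts $c_1,\dots,c_K$ that cover $\class$ to within $\gamma$. Each of the following holds with probability tending to $1$.
\begin{itemize}
\item Every $c_i$ is within $\gamma$ of a member of $H$, because the generator is dense.
\item $|d_{U_2}-d_\mu|\le\gamma$ on $\class\times H$, by Theorem~\ref{thm:vc}(2). In (a) we take a union bound over the $n$ fixed members of $H$. In (b) and (c) we use the bound for $\class\times\class$.
\item The score of $F$ is within $\gamma$ of the minimum, by Theorem~\ref{thm:em} with $\Delta=1/|U_2|$ and $\ln|H^K|=O(K\log n)$.
\end{itemize}
On these events the minimum score is at most $3\gamma$, and so the score of $F$ is at most $4\gamma$. Hence some member of $F$ has error at most $5\gamma=\alpha/2$.

By Theorem~\ref{thm:vc}(3), $S$ is $\alpha$-faithful to all members of $F$ except with probability $\beta/4$. In (a) we use that $F$ is independent of $S$, and in (b) and (c) we use faithfulness to all of $\class$. Since $\log K=O(v\log\frac1\alpha)$, the stated $m$ also ensures that Step~\ref{step:select} comes within $\alpha/6$ of the least empirical error, except with probability $\beta/4$. The output then has empirical error at most $5\alpha/6$, and so its true error is at most $\alpha$. The total failure probability is $\beta/2+o(1)$.

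In (c), the conditions placed on the data are that many batches fall in finitely many fixed witnessing sets, and that two bounds hold uniformly over $\class$. These are measurable events that do not involve $H$, and given them the bounds on the coins are uniform. The guarantee therefore holds in the inner sense.
\end{proof}

\begin{remark}\label{rem:pure}
Parts (b) and (c) need $\delta>0$, already for singletons on the line. This is the packing argument of \cite{BKN10}. For each $a\in\R$, a proper CSSL must output $\{a\}$ with positive probability on some dataset. Under pure privacy it then does so on every dataset of that size. But for each size, only countably many outputs have positive probability on a fixed dataset.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{AAB26} M.~Afzali, H.~Ashtiani, A.~Bie, G.~Kamath, P.~Liu, A.~Mouzakis, and V.~Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.

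\bibitem{ABM19} N.~Alon, R.~Bassily, and S.~Moran. Limits of private learning with access to public data. In \emph{NeurIPS}, 2019.

\bibitem{ALMM19} N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.

\bibitem{BKN10} A.~Beimel, S.~P. Kasiviswanathan, and K.~Nissim. Bounds on the sample complexity for private learning and private data release. In \emph{TCC}, 2010.

\bibitem{BMNS19} A.~Beimel, S.~Moran, K.~Nissim, and U.~Stemmer. Private center points and learning of halfspaces. In \emph{COLT}, 2019.

\bibitem{BNS16} A.~Beimel, K.~Nissim, and U.~Stemmer. Private learning and sanitization: pure vs.\ approximate differential privacy. \emph{Theory of Computing}, 12, 2016.

\bibitem{BS78} D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.

\bibitem{Blom84} R.~Blom. An optimal class of symmetric key generation systems. In \emph{EUROCRYPT}, 1984.

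\bibitem{BS98} D.~Boneh and J.~Shaw. Collusion-secure fingerprinting for digital data. \emph{IEEE Transactions on Information Theory}, 44, 1998.

\bibitem{BHMHY21} O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel, and A.~Yehudayoff. A theory of universal learning. In \emph{STOC}, 2021.

\bibitem{BKK22} O.~Bousquet, H.~Kaplan, A.~Kontorovich, Y.~Mansour, S.~Moran, M.~Sadigurschi, and U.~Stemmer. Differentially-private Bayes consistency. arXiv:2212.04216, 2022.

\bibitem{BNS19} M.~Bun, K.~Nissim, and U.~Stemmer. Simultaneous private learning of multiple concepts. \emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem{BNSV15} M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan. Differentially private release and learning of threshold functions. In \emph{FOCS}, 2015.

\bibitem{BUV14} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.

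\bibitem{vdD98} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{GKW26} L.~Gy\"orfi, M.~Kroll, and H.~Walk. On public and private binary classification with metric space valued predictors. arXiv:2605.31184, 2026.

\bibitem{Hau95} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A}, 69, 1995.

\bibitem{LLS01} Y.~Li, P.~M. Long, and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{Journal of Computer and System Sciences}, 62, 2001.

\bibitem{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem{MSY26} S.~Moran, A.~Shlimovich, and C.~Yan. Separating online and private learnability using random graphs. arXiv:2612.36889, 2026.

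\bibitem{Pab24} C.~Pabbaraju. Multiclass learnability does not imply sample compression. In \emph{ALT}, 2024.

\bibitem{Pes11} V.~Pestov. PAC learnability versus VC dimension: a footnote to a basic result of statistical learning. In \emph{IJCNN}, 2011.

\bibitem{RRST16} R.~Rogers, A.~Roth, A.~Smith, and O.~Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. In \emph{FOCS}, 2016.

\bibitem{VC71} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and its Applications}, 16, 1971.

\end{thebibliography}
\end{document}
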